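# Quasi-independence models with totally real maximum likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the two-way quasi-independence models for which every complex critical point of the likelihood is real, for all positive data. Their graphs are the chordal bipartite graphs that avoid six induced subgraphs. Equivalently, they are glued from stars and from the tridiagonal patterns of sizes three and four. We also answer the question for independence models with arbitrary positive weights. There, all critical points are real exactly when the sign of each nonzero minor of the weight matrix is the product of a sign attached to its row set and a sign attached to its column set. In particular, the matrix scaling equations of a totally positive matrix have only real solutions.

## 1. Introduction

Coons and Sullivant [7] proved that a quasi-independence model has rational maximum likelihood estimator, or MLE, exactly when its graph is doubly chordal bipartite. Later work describes these models as toric fiber products [6], expresses the ML degree of a weighted independence model as a beta invariant [5], and shows that the ML degree cannot increase on passing to a face [2]. Those results concern the number of complex critical points of the likelihood. Here we ask when all of the critical points are real. In arithmetic terms, we ask when the MLE of an integer table, though perhaps irrational, always consists of totally real algebraic numbers.

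The classical models with this property are the linear models, by Varchenko's theorem on products of powers of linear forms [17], [4]. The likelihood of a quasi-independence model also reduces to such a product. However, its exponents have both signs, so Varchenko's argument does not apply, and its conclusion usually fails. To our knowledge, the question has not been studied for these models.

**Definition 1.1.** Let $W=(w_{ij})$ be a nonnegative $m\times n$ matrix with no zero row or column, and let $S$ be its support. The model $\mathcal M_W$ consists of the probability distributions on $S$ of the form $p_{ij}=w_{ij}s_it_j$ with $s_i,t_j>0$. If $W$ is a 0/1 matrix, this is the *quasi-independence model* $\mathcal M_S$. We call $W$, or its model, *totally real* if for every $u\in\mathbb R_{>0}^S$ all complex critical points of the likelihood are real.

Let $G_S$ be the bipartite graph on the rows and columns with edge set $S$. We identify a bipartite graph with its 0/1 matrix, up to permutations and transposition. A *hole* is an induced cycle of length at least six, and $G_S$ is *chordal bipartite* if it has no hole. The *ladder* $L_k$ is the $k\times k$ pattern $\{(i,j):|i-j|\le1\}$, so $L_3$ is the double square of [7]. The doubly chordal bipartite graphs are those with no hole and no induced $L_3$ [7, Remark 4.2].

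For total reality, the double square is replaced by the following six graphs:

$$
H_1=\begin{bmatrix}1&1&1&1\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{bmatrix},\quad
H_2=\begin{bmatrix}1&1&1&1\\1&1&0&0\\0&1&1&0\\0&0&1&1\end{bmatrix},\quad
H_3=\begin{bmatrix}1&1&1&1\\1&1&1&0\\0&1&1&0\\0&0&1&1\end{bmatrix},
$$

$$
H_4=\begin{bmatrix}1&1&0&0\\1&1&1&0\\1&1&1&1\\0&1&1&1\end{bmatrix},\quad
H_5=\begin{bmatrix}1&1&0&0\\1&1&1&0\\0&1&1&0\\0&1&1&1\\0&0&1&1\end{bmatrix},\quad
H_6=L_5 .
$$

**Theorem 1.2.** *The model $\mathcal M_S$ is totally real if and only if $G_S$ is chordal bipartite and has none of $H_1,\dots,H_6$ as an induced subgraph.*

Theorem 7.1 sharpens this statement by constructing all such models and giving their ML degrees. The proof uses a condition on minors that also settles the question for weighted tables without structural zeros.

**Definition 1.3.** The matrix $W$ is *sign-factorable* if one can assign a sign $\epsilon(I)\in\{\pm1\}$ to each set $I$ of rows and a sign $\delta(J)\in\{\pm1\}$ to each set $J$ of columns so that
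$$\epsilon(I)\,\delta(J)\det W_{IJ}\ge0\qquad\text{whenever }|I|=|J|.$$

**Theorem 1.4.** *Every sign-factorable nonnegative matrix is totally real. Conversely, every totally real matrix with positive entries is sign-factorable.*

Totally nonnegative matrices are sign-factorable. Examples are the weights $\exp(a_ib_j)$, with increasing scores $a_i$ and $b_j$, of a linear-by-linear association of fixed strength. Up to diagonal scaling, these are also the Gaussian kernels of entropic optimal transport on the line. When structural zeros and general weights occur together, we obtain only the sufficient condition.

The paper is organized as follows. Section 2 sets up the likelihood equations, and Section 3 describes their behavior under induced subgraphs and gluing. Section 4 exhibits non-real critical points for holes and for $H_1,\dots,H_6$. Section 5 relates reality to singular values and to signs of minors. We prove Theorem 1.4 in Section 6 and Theorem 1.2 in Section 7.

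## 2. Critical Tables and the Marginal Map

Let $V$ be the vertex set of $G_S$, and put
$$A=\begin{bmatrix}0&W\\W^T&0\end{bmatrix}.$$
Let $\chi\in\mathbb R^V$ equal $1$ on rows and $-1$ on columns. Products, quotients and powers of vectors are taken coordinatewise.

A vector $z=(x,y)\in(\mathbb C^*)^V$ determines the table $q_{ij}=w_{ij}x_iy_j$. Let $T_W$ be the set of these tables. Write $\mu(q)\in\mathbb C^V$ for the vector of row and column sums of a table $q$.

**Definition 2.1.** A *critical table* for $u\in\mathbb R^S_{\ge0}$ is a table $q\in T_W$ with $\mu(q)=\mu(u)$. In terms of $z$, this says
$$z\,(Az)=\mu(u).\tag{1}$$

For positive $u$, the critical points of the likelihood are the critical tables divided by the sample size $u_{++}$ [1, Proposition 7]. Exactly one of them is positive, and it is the MLE. Their number for generic $u$ is the ML degree. Equations (1) are also the equations for scaling $W$ to prescribed row and column sums.

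The system decouples over the components of $G_S$, so **we assume from now on that $G_S$ is connected**. Then $q$ determines $z$ up to the rescaling $(x,y)\mapsto(tx,y/t)$, and $q$ is real exactly when $z$ can be chosen real.

The *marginal map* $\mu:T_W\to\chi^\perp$ is a map between complex manifolds of dimension $m+n-1$. In logarithmic coordinates, its differential is the matrix of the quadratic form $\sum q_{ij}(\xi_i+\xi_j)^2$. Hence its Jacobian is nonzero at every positive table.

**Example 2.2.** Let all entries of $u$ be $1$. For $L_3$, which has ML degree two [7, Proposition 4.3], the critical tables are $u$ and
$$\begin{bmatrix}-4&6&0\\6&-9&6\\0&6&-4\end{bmatrix}.$$
For the hexagon, the entries of a critical table alternate between $1+\alpha$ and $1-\alpha$, where $(1+\alpha)^3=(1-\alpha)^3$. So $\alpha=0$ or $\alpha=\pm\sqrt{-3}$, and the hexagon is not totally real.

We call $W$ *stably non-real* if every $u$ in some nonempty open subset of $\mathbb R^S_{>0}$ has a non-real critical table.

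**Lemma 2.3.** *If some nonnegative table has a non-real critical table that is isolated in its fiber of $\mu$, then $W$ is stably non-real.*

*Proof.* A holomorphic map between manifolds of equal dimension is finite and open near an isolated point of a fiber. So all nearby data have a non-real critical table. Every neighborhood of a nonnegative table contains an open set of positive tables. ∎

Recall that an algebraic number is *totally real* if all of its conjugates are real.

**Proposition 2.4.** *Let $W$ have rational entries. If $W$ is totally real, then the MLE of every positive integer table has totally real entries. If $W$ is stably non-real, this fails for some positive integer table.*

*Proof.* The MLE is an isolated solution of a system defined over $\mathbb Q$. So it is algebraic, and its conjugates are critical points. This proves the first claim.

The map $\mu$ is a dominant, generically finite map of irreducible varieties over $\mathbb Q$. By Hilbert's irreducibility theorem, the rational points whose fiber is a single Galois orbit are dense in the real points of $\chi^\perp$ [16, Chapter 3]. So if $W$ is stably non-real, some positive rational table has a non-real critical point conjugate to its MLE. Clearing denominators does not change the MLE. ∎

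## 3. Induced Subgraphs and Gluing

We first prove a real counterpart of the results on facial submodels in [7, Theorem 3.2] and [2]. As in those papers and in [11], the idea is to let part of the data tend to zero.

**Proposition 3.1.** *If a submatrix of $W$ with connected graph is stably non-real, then so is $W$.*

*Proof.* Vertices can be added one at a time while preserving connectedness. So assume that the submatrix $W'$ is obtained by deleting one vertex $v$. The expression $\ell=(Az)_v$ is a nonzero linear form in the variables of $W'$.

The points of $T_{W'}$ at which $\ell$ or the Jacobian of the marginal map vanishes form a proper subvariety. Its image contains no open set of real marginals. Hence some positive table $u'$ has a non-real critical table, with parameters $z'$, at which neither vanishes.

Extend $z'$ and $u'$ by zeros. This gives a solution of (1) for $W$. Fix one coordinate of $z'$ and omit the corresponding equation, which follows from the others. At our solution, the differential of the equation at $v$ is $\ell(z')\,dz_v$. So the Jacobian of the resulting square system is block triangular and invertible.

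By the implicit function theorem, the solution persists for all nearby positive data. It remains non-real, and $z_v\ne0$ because the marginal at $v$ is positive. ∎

The next operation is the split composition of Cunningham [8].

**Definition 3.2.** Let $c$ be a column of a connected bipartite graph $G_1$, and let $r$ be a row of a second such graph $G_2$. To *glue* $G_1$ and $G_2$, delete $c$ and $r$ from their disjoint union and join every neighbor of $c$ to every neighbor of $r$.

**Proposition 3.3.** *Let $G$ be glued from $G_1$ and $G_2$. The ML degree of $G$ is the product of their ML degrees. If $G_1$ and $G_2$ are totally real, then so is $G$.*

*Proof.* Let $I$ and $J$ be the neighborhoods of $c$ and $r$. A table $q$ on $G$ gives tables $q^1$ on $G_1$ and $q^2$ on $G_2$ by
$$q^1_{ic}=\sum_{j\in J}q_{ij},\qquad q^2_{rj}=\sum_{i\in I}q_{ij},$$
with all other entries unchanged. Let $u$ be positive, and let $\kappa>0$ be its sum over $I\times J$.

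Suppose that $q$ is critical for $u$. The marginals of $q^1$ and $u^1$ agree away from $c$. They also agree at $c$, since row sums and column sums have the same total. The same holds for $q^2$ and $u^2$. Put $y_c=\sum_{j\in J}y_j$ and $x_r=\sum_{i\in I}x_i$. Then $x_ry_c=\kappa\ne0$, so $q^1$ and $q^2$ are critical tables. Moreover,
$$q_{ij}=q^1_{ic}\,q^2_{rj}/\kappa\qquad\text{for }(i,j)\in I\times J.\tag{2}$$

Conversely, take critical tables for $u^1$ and $u^2$. Rescale the parameters of the second so that $x_r=\sum_{i\in I}x_i$. Then $y_c=\kappa/x_r=\sum_{j\in J}y_j$, and the parameters combine to a solution of (1) for $G$. Thus $q\mapsto(q^1,q^2)$ is a bijection. Generic $u$ gives generic $u^1$ and $u^2$, which proves the first claim. The second follows from (2). ∎

## 4. Quasi-independence Models with Non-Real Critical Points

Write $r_i$ and $c_j$ for the row and column sums of $u$, and let $\ell_i(y)=(Wy)_i$. Consider the homogeneous function of degree zero
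$$\Phi(y)=\prod_j y_j^{c_j}\Big/\prod_i\ell_i(y)^{r_i}.$$
If all $r_i$ are positive, the row equations in (1) give $x_i=r_i/\ell_i(y)$. The column equations then say that $d\log\Phi=0$.

Suppose instead that exactly one row sum $r_h$ is zero. Since $x_h\ne0$, the equations become
$$\ell_h(y)=0,\qquad x_i=r_i/\ell_i(y)\ \ (i\ne h),\qquad d\log\Phi=x_h\,d\ell_h.\tag{3}$$
So critical tables correspond to the critical points of $\log\Phi$ on the projective hyperplane $\ell_h=0$ at which all $y_j$ and the Lagrange multiplier $x_h$ are nonzero. In each of our examples, $\Phi$ reduces to one of two functions. Let $\omega=e^{2\pi\mathrm i/3}$.

**Lemma 4.1.**

1. *Let $\Theta(\theta)=\prod_{i=1}^k(1+\theta_i)$. On a torus $\theta_1\cdots\theta_k=\pm1$, the critical points of $\log\Theta$ are the finitely many points with $\theta_1=\dots=\theta_k\neq-1$.*
2. *Let $\Psi(a,b)=ab(1-a)(1-b)/(a-b)^3$. The critical points of $\log\Psi$ are $(-\omega,-\omega^2)$ and $(-\omega^2,-\omega)$.*

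*Proof.* In the first case, the critical equations say that $\theta_i/(1+\theta_i)$ is independent of $i$. In the second, put $a=(1+s)/2$ and $b=(1+t)/2$. The equations become $s^2+2st=3=t^2+2st$. Since $s\ne t$, we get $t=-s$ and $s^2=-3$. ∎

**Proposition 4.2.** *Every cycle of length $2k\ge6$ and each of $H_1,\dots,H_6$ is stably non-real.*

*Proof.* For the cycle, write $\ell_i=y_i+y_{i+1}$ with indices modulo $k$, and let $u$ be the identity matrix. Then $1/\Phi=\Theta(y_2/y_1,\dots,y_1/y_k)$. So $y_j=e^{2\pi\mathrm ij/k}$ gives an isolated non-real critical table, and Lemma 2.3 applies.

For the other graphs, substitution shows that each line of the following table solves (3), with all coordinates of $x$ and $y$ nonzero.

| Graph | Nonzero entries of $u$ | $h$ | $y$ | $x_h$ |
|---|---|---|---|---|
| $H_1$ | $u_{11}=u_{22}=u_{33}=1$ | 4 | $(1,\omega,\omega^2,-1)$ | $1$ |
| $H_2$ | $u_{11}=u_{22}=u_{44}=1$ | 3 | $(-\omega,1,-1,\omega^2)$ | $-\omega$ |
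| $H_3$ | $u_{21}=u_{32}=u_{43}=1,\ u_{44}=2$ | 1 | $(\omega,-\omega^2,-\omega,\omega^2)$ | $-1$ |
| $H_4$ | $u_{12}=u_{23}=u_{34}=1$ | 4 | $(1,\omega-1,\omega^2-\omega,1-\omega^2)$ | $1/(\omega-1)$ |
| $H_5$ | $u_{12}=u_{32}=u_{42}=u_{54}=1$ | 2 | $(-\omega,\omega-\omega^2,\omega^2,1)$ | $\omega$ |
| $H_6$ | $u_{11}=u_{22}=u_{44}=u_{55}=1$ | 3 | $(1,\mathrm i,-2\mathrm i,\mathrm i,1)$ | $-1-\mathrm i$ |

No listed $y$ is a multiple of a real vector, so these critical tables are non-real. To see that they are isolated, we restrict $\Phi$ to the hyperplane $\ell_h=0$:

$$
\begin{aligned}
H_1:&\quad 1/\Phi=\Theta(y_2/y_1,\ y_3/y_2,\ y_1/y_3),\\
H_2:&\quad 1/\Phi=\Theta(y_4/y_1,\ y_1/y_2,\ -y_2/y_4),\\
H_3:&\quad \Phi(-a,\ b,\ 1-b,\ a-1)=-\Psi(a,b),\\
H_4:&\quad \Phi=\Theta(-\ell_3/\ell_1,\ -\ell_1/\ell_2,\ -\ell_2/\ell_3),\\
H_5:&\quad \Phi(a,\ b-a,\ -b,\ 1)=1/\Psi(a,b),\\
H_6:&\quad 1/\Phi=\Theta(y_2/y_1,\ -y_5/y_2,\ y_4/y_5,\ -y_1/y_4).
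\end{aligned}
$$

In each case the arguments identify an open subset of the projective hyperplane with an open subset of the domain in Lemma 4.1. So there are finitely many critical tables, and Lemma 2.3 applies. ∎

Together with Proposition 3.1, this gives one direction of Theorem 1.2.

**Theorem 4.3.** *If $G_S$ contains a hole or an induced copy of one of $H_1,\dots,H_6$, then $\mathcal M_S$ is stably non-real.*

## 5. Singular Values and Signs of Minors

For $d\in\mathbb R^V_{>0}$, define the real symmetric matrix
$$K(d)=\operatorname{diag}(d)-A.$$
Let $D$ and $E$ be the row and column blocks of $\operatorname{diag}(d)$. Then $\dim\ker K(d)$ is the multiplicity of $1$ as a singular value of $D^{-1/2}WE^{-1/2}$.

**Definition 5.1.** The matrix $W$ is *spectrally simple* if $\dim\ker K(d)\le1$ for all $d\in\mathbb R_{>0}^V$. Equivalently, the nonzero singular values of $DWE$ are simple for all positive diagonal matrices $D$ and $E$.

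**Proposition 5.2.** *If $W$ is spectrally simple, then it is totally real. Moreover, for fixed positive data, a critical table is determined by the signs of its real parameters $z$.*

*Proof.* Let $z=(x,y)$ solve (1), and put $d=\mu(u)/|z|^2$. Then $Az=d\bar z$, so $(x,\bar y)$ lies in the complex kernel of $K(d)$. This kernel is spanned by a real vector $(x',y')$. Hence $(x,\bar y)=t(x',y')$ for some $t\in\mathbb C^*$, and $x_iy_j=|t|^2x_i'y_j'$ is real.

Now let $z=(x,y)$ and $z'=(x',y')$ be real solutions with the same signs, and put $d=\mu(u)/(zz')>0$. Both $(x,y')$ and $(x',y)$ lie in $\ker K(d)$, so they are proportional. Thus $z$ and $z'$ give the same table. ∎

**Theorem 5.3.** *A matrix $W$ with connected graph is spectrally simple if and only if it is sign-factorable.*

One direction follows the method of Gantmacher and Krein [10], who applied the Perron–Frobenius theorem to compound matrices. See [9] for irreducible totally nonnegative matrices and [12] for compounds that are positive up to signs. For the other direction we follow the sign of a singular vector through parameter space, an idea due to Longuet-Higgins [13]. Vanishing minors are handled by the next lemma.

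For $1\le k\le\operatorname{rank}W$, let $\mathcal G_k$ be the bipartite graph whose edges are the pairs $(I,J)$ of $k$-sets with $\det W_{IJ}\ne0$. We omit isolated vertices.

**Lemma 5.4.** *The graph $\mathcal G_k$ is connected.*

*Proof.* Write $w_{ij}=\langle a_i,b_j\rangle$, where the $a_i$ span a vector space $U$ and the $b_j$ span its dual. Write $a_I$ and $b_J$ for exterior products, so that $\det W_{IJ}=\langle a_I,b_J\rangle$.

Fix a component $\mathcal C$ of $\mathcal G_k$, and let $X\subset\bigwedge^kU$ be the span of the $a_I$ with $I\in\mathcal C$. The pairing is perfect, and vectors from different components pair to zero. So $X$ is also the annihilator of the $b_J$ with $J\notin\mathcal C$.

Let $e_{ij}=a_i\otimes b_j\in\mathfrak{gl}(U)$ act on $\bigwedge^kU$ as a derivation. We claim that $e_{ij}$ preserves $X$ when $(i,j)\in S$. For $I\in\mathcal C$ and $J\notin\mathcal C$, we have
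$$\langle e_{ij}a_I,b_J\rangle=w_{ij}\langle a_I,b_J\rangle-\langle a_i\wedge a_I,\ b_j\wedge b_J\rangle .$$
The first term vanishes. If the second does not, then the submatrix $B$ with rows $I\cup\{i\}$ and columns $J\cup\{j\}$ is invertible of size $k+1$. An invertible matrix and its cofactor matrix have the same direct sum decompositions. Since $w_{ij}\ne0$, the graph of the cofactor matrix therefore has a path from $i$ to $j$. This gives a path from $I$ to $J$ in $\mathcal G_k$, a contradiction.

If $(i,j)\notin S$, take a shortest path $i,j',i',\dots,j$ in $G_S$. Then $[e_{ij'},e_{i'j}]=w_{i'j'}e_{ij}$. By induction on distance, every $e_{ij}$ preserves $X$. These operators span $\mathfrak{gl}(U)$, which acts irreducibly on $\bigwedge^kU$. So $X=\bigwedge^kU$, and there is no other component. ∎

*Proof of Theorem 5.3.* Fix $k\le\operatorname{rank}W$, and let $C(D,E)$ be the matrix of $k\times k$ minors of $DWE$. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $DWE$, then the largest singular value of $C(D,E)$ is $\sigma_1\cdots\sigma_k$. For positive $D$ and $E$, it is simple exactly when $\sigma_k>\sigma_{k+1}$.

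Suppose that $W$ is sign-factorable. Delete the zero rows and columns of $C(D,E)$ and change signs to obtain a nonnegative matrix $C$. By Lemma 5.4, $CC^T$ is irreducible. So its largest eigenvalue is simple by the Perron–Frobenius theorem. This holds for every $k$, so $W$ is spectrally simple.

Conversely, suppose that $W$ is spectrally simple. Let $\Omega$ be the set of pairs of nonnegative diagonal matrices for which the largest singular value of $C(D,E)$ is nonzero and simple. It contains all positive pairs, so it is star-shaped about the pair of identity matrices. The corresponding unit singular vectors $(\alpha,\beta)$ are unique up to a common sign. Since $\Omega$ is contractible, they can be chosen continuously on $\Omega$.

Let $I$ be a vertex of $\mathcal G_k$, and let $1_I$ be its diagonal indicator matrix. The matrix $C(1_I,E)$ vanishes outside row $I$. So the pairs $(1_I,E)$ for which it is nonzero form a connected subset of $\Omega$. On this subset, $\alpha$ is the $I$th unit vector times a constant sign $\epsilon(I)$. Define $\delta(J)$ from $\beta$ in the same way. If $\det W_{IJ}\ne0$, then evaluating at $(1_I,1_J)$ gives
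$$0<\alpha^TC(1_I,1_J)\,\beta=\epsilon(I)\,\delta(J)\det W_{IJ}.$$
The remaining signs can be chosen arbitrarily. ∎

**Corollary 5.5.** *The ladders $L_3$ and $L_4$ are totally real.*

*Proof.* Their minors of sizes one and two are nonnegative, and the full determinant imposes no condition. The $3\times3$ minors of $L_4$, indexed by the deleted row and column, form the matrix
$$\begin{bmatrix}-1&0&1&1\\0&0&1&1\\1&1&0&0\\1&1&0&-1\end{bmatrix}.$$
It becomes nonnegative after negating the last two rows and the first two columns. Now apply Theorem 5.3 and Proposition 5.2. ∎

For totally positive weights, we can label all of the critical points.

**Corollary 5.6.** *Suppose that all minors of $W$ are positive, and let $u$ be generic and positive. Take sign vectors of lengths $m$ and $n$ that both begin with $+$ and have equally many sign changes. Exactly one critical table has real parameters $(x,y)$ with these signs, and every critical table arises in this way.*

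*Proof.* All solutions of (1) can be taken real. Then $y$ has the signs of $W^Tx$, and $x$ has the signs of $Wy$. A totally positive matrix does not increase the number of sign changes, and it preserves the first sign when that number is unchanged [15, Chapter 3]. So after normalizing $x_1>0$, the signs are as described.

The number of such pairs of sign vectors is
$$\sum_k\binom{m-1}k\binom{n-1}k=\binom{m+n-2}{m-1},$$
which is the ML degree [5]. By Proposition 5.2, no pair occurs twice. ∎

## 6. Weighted Models Without Structural Zeros

The converse of Proposition 5.2 is false in general. For example, the matrix formed by the $3\times3$ identity and a row of ones has $1$ as a double singular value, yet its graph is a tree and its MLE is rational. We now prove the converse for positive matrices.

**Proposition 6.1.** *If $W$ has positive entries and is not spectrally simple, then it is stably non-real.*

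By Proposition 3.1, we may assume that every proper submatrix of $W$ is spectrally simple. Let
$$\mathcal L=\{d\in\mathbb R^V_{>0}:\dim\ker K(d)\ge2\}.$$
Take $d\in\mathcal L$ and put $P=\ker K(d)$. The vectors of $P$ that vanish at a vertex $v$ restrict to kernel vectors for the submatrix without $v$, so they form a space of dimension at most one. Hence $\dim P=2$, and no coordinate vanishes identically on $P$.

Say that two vertices are in the same *class* if their coordinate functions on $P$ are proportional. There are at least two classes.

**Lemma 6.2.** *For some $d\in\mathcal L$, there is a class consisting only of rows or only of columns.*

*Proof.* Choose $d\in\mathcal L$ with the largest possible number of classes, say $V_1,\dots,V_s$. The kernel varies continuously on $\mathcal L$, so nearby points of $\mathcal L$ have the same classes. Let $\zeta\in P$ vanish exactly on $V_1$.

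*Step 1: tangent vectors to $\mathcal L$.* For $d'$ near $d$, write $K(d')$ in blocks according to $P\oplus P^\perp$. The second diagonal block is invertible. Its Schur complement $R(d')$ is a quadratic form on $P$, which vanishes exactly when $d'\in\mathcal L$. The differential of $R$ at $d$ sends $\dot d$ to the form $\phi\mapsto\sum_v\dot d_v\phi_v^2$.

If $s\ge3$, this differential is surjective. So $\mathcal L$ is smooth at $d$, and its tangent space $T$ is the orthogonal complement of the products $\phi\psi$ with $\phi,\psi\in P$.

If $s=2$, vary $d$ only on $V_2$. The vector of $P$ supported on $V_1$ stays in the kernel, so $R=0$ reduces to the single equation $R(\zeta)=0$. It defines a submanifold of $\mathcal L$, whose tangent space $T$ consists of the vectors supported on $V_2$ and orthogonal to $\zeta^2$.

In both cases, every vector that vanishes on $V_1$ and is orthogonal to $T$ has the form $\zeta\phi$ with $\phi\in P$.

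*Step 2: a rank bound.* Each $\dot d\in T$ is tangent to a smooth curve in $\mathcal L$. Along this curve, extend $\zeta$ to a smooth family of kernel vectors vanishing on $V_1$. Differentiating gives
$$K(d)\dot\zeta=-\dot d\,\zeta,\qquad \dot\zeta|_{V_1}=0.$$
Let $f$ be supported on $V_1$ and orthogonal to $P$. These vectors form a space of dimension $|V_1|-1$. We can write $f=K(d)g$, and then
$$0=\langle f,\dot\zeta\rangle=-\langle g\zeta,\dot d\rangle\qquad\text{for all }\dot d\in T.$$
By Step 1, $g\zeta=\zeta\phi$ for some $\phi\in P$. So $g-\phi$ is supported on $V_1$, as is its image $K(d)(g-\phi)=f$. It follows that the block of $A$ with rows $V\setminus V_1$ and columns $V_1$ has a kernel of dimension at least $|V_1|-1$. Its rank is therefore at most one.

If $V_1$ and its complement each contained both a row and a column of $W$, this block would have rank at least two, since $W$ is positive. So $V_1$ or $V_2$ is the required class. ∎

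*Proof of Proposition 6.1.* Take $d$ as in Lemma 6.2, and choose $\eta\in P$ with no zero coordinate. For $z\in P$, put
$$\gamma(z)=\sum_v\chi_vd_v\eta_v^3/z_v.$$
The terms from the class in Lemma 6.2 have a common pole, and their residues have the same sign. No other term has this pole. So $\gamma$ is not identically zero. Choose $z\in P$, independent of $\eta$ and with no zero coordinate, such that $\gamma(z)\ne0$. Then $z(Az)=dz^2$.

We claim that the table of $z$ is isolated in its fiber. If not, there is a nonconstant holomorphic arc $z+\Delta(\tau)$ with the same marginals, where $\Delta(0)=0$ and one coordinate of $\Delta$ is identically zero. Expanding $A(z+\Delta)=dz^2/(z+\Delta)$ gives
$$(A+\operatorname{diag}d)\,\Delta=d\Delta^2/z+O(\|\Delta\|^3).\tag{4}$$
The symmetric matrix $A+\operatorname{diag}d$ has kernel $\chi P$. So the leading coefficient of $\Delta$ is $\xi=\chi(a\eta+bz)$ with $a,b\in\mathbb C$. We have $a\ne0$ because $\xi$ is nonzero and has a zero coordinate. Pairing (4) bilinearly with $\xi$ gives
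$$\sum_v\chi_vd_v(a\eta_v+bz_v)^3/z_v=0.\tag{5}$$

For $\phi,\psi\in P$, we have $\sum_v\chi_vd_v\phi_v\psi_v=\phi^T\operatorname{diag}(\chi)A\psi$. The left side is symmetric in $\phi$ and $\psi$, and the right side is antisymmetric, so both vanish. Thus (5) reduces to $a^3\gamma(z)=0$, a contradiction.

The marginal map is therefore finite near the table of $z$. For small real $t\ne0$, the vector $z+\mathrm it\chi\eta$ has the positive marginals $d(z^2+t^2\eta^2)$. Since there are no structural zeros, these are the marginals of a positive table. The table of $z+\mathrm it\chi\eta$ is non-real because $\eta/z$ is not constant, and it is isolated in its fiber. Lemma 2.3 completes the proof. ∎

*Proof of Theorem 1.4.* Sign-factorability passes to submatrices, so we may assume that the graph is connected. The first statement follows from Theorem 5.3 and Proposition 5.2. The second follows from Proposition 6.1 and Theorem 5.3. ∎

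## 7. The Structure of Totally Real Quasi-independence Models

We now state the full form of Theorem 1.2. A *star* is a pattern with a single row or a single column.

**Theorem 7.1.** *For connected $G_S$, the following are equivalent.*

1. *$\mathcal M_S$ is totally real.*
2. *For every positive integer table, all entries of the MLE are totally real numbers.*
3. *All critical points are real for a dense set of positive data.*
4. *$G_S$ has no hole and no induced copy of any of $H_1,\dots,H_6$.*
5. *$G_S$ can be built by repeated gluing from stars and copies of $L_3$ and $L_4$.*

*If the construction uses $a$ copies of $L_3$ and $b$ copies of $L_4$, then $\mathcal M_S$ has ML degree $2^a3^b$.*

**Example 7.2.** Gluing the last column of one copy of $L_3$ to the first row of another gives
$$\begin{bmatrix}1&1&0&0&0\\1&1&1&1&0\\0&1&1&1&0\\0&0&1&1&1\\0&0&0&1&1\end{bmatrix}.$$
For generic positive data, this model has four critical points, all real. Making the cell $(2,4)$ a structural zero gives $H_6$, which is not totally real.

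A *split* of a connected graph is a partition of its vertices into two sets of size at least two, such that the edges between the sets form a complete bipartite graph on their endpoints. We must classify the graphs satisfying condition 4 that have no split. We do so with a standard device of structural graph theory, which is to consider a maximal blow-up of a fixed subgraph.

**Lemma 7.3.** *Let $G$ be a connected chordal bipartite graph with no split. Suppose that $L\in\{L_3,L_4\}$ is a proper induced subgraph of $G$. Then $G$ has an induced subgraph obtained from a copy of $L$ by one of the following operations.*

- **(E1)** *Add a vertex with at least two neighbors, whose neighborhood is not that of any vertex of $L$.*
- **(E2)** *Add a path with two interior vertices between the ends of an edge.*
- **(E3)** *For an edge $ab$, add two nonadjacent vertices with the same neighbors in $L$ as $a$ and $b$, respectively.*

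*Proof.* Suppose that none of these occurs. A *blow-up* is a connected induced subgraph of $G$ with a vertex partition $(V_a)_{a\in L}$ and nonempty subsets $F_a\subset V_a$, subject to the following condition. For $a\ne b$, the edges between $V_a$ and $V_b$ are exactly $F_a\times F_b$ if $ab$ is an edge of $L$, and there are none otherwise. Choosing one vertex from each $F_a$ gives an induced copy of $L$, which we call a *transversal*.

Let $G'$ be a blow-up with as many vertices as possible. If $G'=G$, then some $V_a$ has at least two vertices and defines a split. So there is a vertex $v\notin G'$ with a neighbor in $G'$. Let $X$ be the set of $a$ such that $v$ has a neighbor in $F_a$.

An *ear* of an induced copy of $L$ is a path between two distinct vertices of the copy, with nonempty interior outside it, whose interior vertices have no further neighbors in the path or the copy. An ear and a shortest path in the copy between its ends form an induced cycle, which must have length four. Since (E2) does not occur, every ear has exactly one interior vertex.

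*Case 1: $|X|\le1$.* If all neighbors of $v$ in $G'$ lie in one set $V_a$, we can add $v$ to $V_a\setminus F_a$, contrary to maximality. So $v$ has neighbors in distinct sets $V_a$ and $V_b$, which we choose with $X\subset\{a\}$.

Take a shortest path from $v$ to $F_a$ through $V_a$, and likewise for $b$. These exist because $G'$ is connected. Their union is an ear of a transversal. Its interior contains $v$ and a vertex of $V_b\setminus F_b$, a contradiction.

*Case 2: $|X|\ge2$.* Choose a transversal containing a neighbor of $v$ in each $F_a$ with $a\in X$. Since (E1) does not occur, $X$ is the neighborhood in $L$ of some vertex $b$. Since (E3) does not occur, $v$ is adjacent to all of $F_a$ for every $a\in X$.

By maximality, $v$ cannot be added to $F_b$. So $v$ has a neighbor in $V_a\setminus F_a$ for some $a\ne b$. Take a shortest path from $v$ to $F_a$ with nonempty interior contained in $V_a\setminus F_a$, and let $f$ be its end. Choose a transversal containing $f$, and replace its vertex $f_b\in F_b$ by $v$. The path is an ear of the resulting copy of $L$, so it has a single interior vertex $g$.

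Since (E1) does not occur, $\{v,f\}$ is the neighborhood of some vertex $c$ of this copy. The vertices $g$ and $f_b$ are nonadjacent, and they have the same neighbors in the copy as $c$ and $v$. This is (E3), a contradiction. ∎

**Proposition 7.4.** *Let $G$ be a connected bipartite graph with at least four vertices and no split. If $G$ satisfies condition 4 of Theorem 7.1, then $G$ is $L_3$ or $L_4$.*

*Proof.* Bandelt and Mulder [3] showed that every connected doubly chordal bipartite graph with an edge has a vertex of degree one or two vertices with the same neighborhood. Either would give a split of $G$. So $G$ contains an induced $L_3$.

Suppose that $G\ne L_3$, and apply Lemma 7.3. Ladders are symmetric, so we may take the new vertex in (E1) to be a row. Its support must be $\{1,3\}$, and it then forms a hole with the first and third rows. Up to symmetry, $L_3$ has three kinds of edges, and the other two operations give the following graphs.

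| Edge | (E2) | (E3) |
|---|---|---|
| $(1,1)$ | $L_4$ | $H_3$ |
| $(1,2)$ | $H_2$ | $H_4$ |
| $(2,2)$ | $H_1$ | contains a hole |

In the last entry, the hole appears on deleting the original second row and second column. We conclude that $G$ contains an induced $L_4$.

Suppose that $G\ne L_4$, and apply Lemma 7.3 again. Every edge of $L_4$ lies in the copy of $L_3$ on the indices $\{1,2,3\}$ or in the one on $\{2,3,4\}$. So the table excludes (E3). It also excludes (E2), except at the edges $(1,1)$ and $(4,4)$, where (E2) gives $H_6$.

It remains to consider the support of the new row in (E1).

- The supports $\{1,3\}$, $\{1,3,4\}$, $\{2,4\}$ and $\{1,2,4\}$ give a hole with one of the two copies of $L_3$, as above.
- The support $\{1,4\}$ gives a hole with rows $2,4$ and columns $1,3,4$.
- The support $\{2,3\}$ gives $H_5$.
- The support $\{1,2,3,4\}$ gives $H_4$ after deleting the last row of $L_4$.

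Every other set of at least two columns is the support of a row of $L_4$. So all cases are excluded, and $G=L_4$. ∎

*Proof of Theorem 7.1.* Proposition 2.4 gives $1\Rightarrow2\Rightarrow3$, and Theorem 4.3 gives $3\Rightarrow4$.

We prove $4\Rightarrow5$ by induction on the number of vertices. A connected bipartite graph on at most three vertices is a star, and Proposition 7.4 handles larger graphs with no split. Suppose that $(V_1,V_2)$ is a split, and choose an edge $v_1v_2$ with $v_i\in V_i$. Then $G_S$ is glued from the subgraphs induced on $V_1\cup\{v_2\}$ and $V_2\cup\{v_1\}$. These are smaller connected graphs satisfying condition 4, so the induction applies.

The only critical table of a star is the data itself. Hence $5\Rightarrow1$ follows from Corollary 5.5 and Proposition 3.3.

For the last statement, Proposition 3.3 and [7, Proposition 4.3] reduce us to showing that $L_4$ has ML degree three. Write $y_j=t_j-t_{j-1}$. The eight linear forms in $\Phi$ then define the graphic arrangement of the wheel with hub $t_2$ and rim $t_0,t_1,t_4,t_3$. For generic exponents, the number of critical points is the beta invariant of this arrangement [17], [14]. That is the absolute value of the derivative at $\lambda=1$ of the chromatic polynomial $\lambda\big((\lambda-2)^4+(\lambda-2)\big)$, which is three. ∎

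Theorem 1.2 follows by applying Theorem 7.1 to each component of $G_S$.
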